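# Degraded quantum wiretap channel with limited auxiliary randomness and the failure of its single-letter formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secrecy capacity of a degraded classical-quantum wiretap channel has a single-letter formula. For classical channels, so does the amount of auxiliary randomness that the sender needs. We show that the second formula fails for degraded quantum channels by almost the largest possible amount. For every $\delta>0$ and every large $d$, a random construction gives a degraded channel with a $d$-dimensional eavesdropper who has Holevo information at least $(1-\delta)\log d$ under every optimal input distribution. Nevertheless, its secrecy capacity is attained, with zero error and perfect secrecy, by a non-uniform random number whose rate is bounded in terms of $\delta$ alone. We also prove a single-letter converse based on the accessible information. The classical formula remains valid when the degrading map is entanglement breaking, and it gives the randomness needed at full capacity when the optimal input distribution is unique. Below capacity, it fails by an unbounded factor for explicit channels with a binary input and a qubit eavesdropper.

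## I. Introduction

In a wiretap code, the sender Alice hides her message from the eavesdropper Eve by mixing it with an auxiliary random number. For classical-quantum channels, the standard random code [2], [3] delivers the rate $I(X;B)-I(X;E)$ to the receiver Bob and consumes randomness at the rate $I(X;E)$. Hayashi [1] treated this random number as a costly resource. He showed that it need not be uniform, and bounded the leaked information by its Rényi entropy. That bound was sharpened in [8].

The paper [1] also treats degraded channels, where Eve's state is obtained from Bob's by a fixed quantum operation. Their secrecy capacity is single-letter [6], and [1, Lemma 8] proves the same for their equivocation rate. These formulas allow Alice unlimited randomness. The two topics of [1] thus suggest a question: does a degraded channel still have a single-letter formula when the auxiliary randomness is limited? In particular, must Alice spend $I(X;E)$ to reach the capacity?

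For classical channels, Bloch and Kliewer [4] and Watanabe and Oohama [5] showed that the answer is yes. In the degraded case, the secrecy capacity with randomness rate $r$ is

$$
C_1(r)=\max\{I(X;B|U)-I(X;E|U)\;:\;I(X;E|U)\le r\},\tag{1}
$$

where $U$ is a classical time-sharing variable. For quantum channels, bounds that account for the randomness appear in [7]. Non-additivity of the unconstrained secrecy capacity is known for classical-quantum channels [9], [10], but such examples cannot be degraded. We know of no earlier work that decides whether (1) holds for degraded quantum channels.

In this paper, we show that it does not. Let $C_s$ be the secrecy capacity and $d$ the dimension of Eve's system. Time sharing always gives $C_1(r)\ge C_s\,r/\log d$ for $r\le\log d$. Our main result, Theorem 3, gives degraded channels for which this trivial bound is tight up to an arbitrarily small constant, although the whole of $C_s$ is attained with a randomness rate independent of $d$. These channels are obtained by a random choice and have exponentially many inputs in $d$. It follows that no fixed block length makes (1) correct for all degraded channels.

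The code presents Eve with $k$ copies of one random pure state, each rotated by a known unitary. A single copy carries Holevo information $\log d$. The $k$ copies, however, lie in a rotated symmetric subspace, whose dimension is only $e^{O(k)}$ when $k$ is proportional to $d$. The main work is to show that no classical variable $U$ can imitate this saving.

Several ingredients have precedents. Repetition is the source of non-additivity in [9], [13], [14]. The gap between the Holevo information and the accessible information of random states is known from [15], [16]. The difficulty of conditioning on past quantum outputs appears for degraded broadcast channels in [11], and our argument for entanglement-breaking maps follows [11], [12].

The rest of the paper is arranged as follows. Section II introduces the information quantities and the security criteria. Section III proves the required properties of random pure states. Section IV gives general bounds and two conditions under which the single-letter answer is correct. Section V contains the main result. Section VI treats an explicit example based on a Pauli channel. Two probabilistic lemmas are proved in the appendices.

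## II. Information quantities

### A. Notations

Alphabets and dimensions are finite, and logarithms are natural. For a unit vector $|\psi\rangle$, we write $\psi=|\psi\rangle\langle\psi|$. The binary entropy $h$ satisfies

$$
h(\pi)\le(\log 2)\sqrt{4\pi(1-\pi)}.\tag{2}
$$

A wiretap channel is a pair of maps $x\mapsto W_{B|x}$ and $x\mapsto W_{E|x}$ from $\mathcal X$ to density matrices, used in a memoryless way. It is *degraded* when $W_{E|x}=\Lambda(W_{B|x})$ for a TP-CP map $\Lambda$. All wiretap channels below are degraded. We write $W\circ P=\sum_xP(x)W_x$. For a distribution $P$ on $\mathcal X^n$, we define

$$
I_B(P):=I(X^n;B^n),\qquad I_E(P):=I(X^n;E^n),\qquad \Delta(P):=I_B(P)-I_E(P).
$$

Data processing gives $\Delta(P)\ge0$. The secrecy capacity is $C_s=\max_P\Delta(P)$, where $P$ runs over distributions on $\mathcal X$.

For $P$ on $\mathcal X$, the accessible information $I_{\rm acc}(P)$ is the maximum of $I(X;Z)$ over the outcomes $Z$ of measurements on $E$. A measurement with finitely many outcomes attains it [20].

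### B. Conditioning on measurement outcomes

**Lemma 1.** Let $P$ be a distribution on $\mathcal X^n$. For each $i$, let $U_i$ be the outcome of a measurement on $E^{i-1}$ with finitely many outcomes. The measurements for different $i$ need not be compatible. Then

$$
\Delta(P)\le\sum_{i=1}^n \mathrm E\,\Delta(P_{X_i|U_i}).\tag{3}
$$

*Proof.* Apply an isometric extension $B\to EF$ of $\Lambda$ to each output. Then

$$
\Delta(P)=H(F^n|E^n)-\sum_iH(F_i|E_iX_i).\tag{4}
$$

The chain rule and data processing give

$$
H(F^n|E^n)=\sum_iH(F_i|E^nF^{i-1})\le\sum_iH(F_i|E_iE^{i-1})\le\sum_iH(F_i|E_iU_i).
$$

The outputs are in a product state given $X^n$. Hence, given $U_i=u$, the state of $E_iF_i$ is the image of $W_B\circ P_{X_i|U_i=u}$. The term $H(F_i|E_iX_i)$ is linear in the distribution of $X_i$, so (3) follows. $\square$

Equation (4) also shows that $\Delta$ is concave.

### C. Security criteria

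A code of length $n$ consists of a message set $\mathcal M$, an auxiliary random number $L$ on a finite set $\mathcal L$, a deterministic encoder $\mathcal M\times\mathcal L\to\mathcal X^n$, and a measurement on $B^n$. The number $L$ is independent of the message $M$, and its distribution is part of the code.

For $r>0$, let $C(r)$ be the supremum of $\liminf_n\frac1n\log|\mathcal M_n|$ over sequences of codes such that, for a uniform message, the error probability and $I(M;E^n)$ tend to zero and

$$
\limsup_n\tfrac1nH(L_n)\le r.
$$

A code has *perfect secrecy* when Eve's state is the same for all messages. The randomness needed at capacity and its single-letter prediction are

$$
r^*:=\inf\{r>0:C(r)=C_s\},\qquad r_1^*:=\min\{I_E(P):P\text{ on }\mathcal X,\ \Delta(P)=C_s\}.
$$

## III. Resolvability and distinguishability of random pure states

### A. Exact resolvability of tensor powers

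Let $\Pi_{\rm sym}$ be the projection onto the symmetric subspace of $(\mathbb C^d)^{\otimes k}$. Its rank is

$$
D=\binom{d+k-1}{k}\le\Big(e\big(1+\tfrac dk\big)\Big)^k.\tag{5}
$$

The average of $\psi^{\otimes k}$ over uniformly distributed unit vectors is $\Pi_{\rm sym}/D$. With non-uniform weights, a finite random sample reproduces this average exactly. Results of this kind are known for random cubature [17], and Appendix A gives a short proof of the form we need.

**Lemma 2.** Let $|\psi_1\rangle,\dots,|\psi_N\rangle$ be independent uniformly distributed unit vectors in $\mathbb C^d$, where $d\ge2$. With probability at least $1-8D^4/N$, there is a distribution $\Gamma$ on $\{1,\dots,N\}$, supported on at most $D^2$ points, such that

$$
\sum_j\Gamma(j)\,\psi_j^{\otimes k}=\Pi_{\rm sym}/D.
$$

### B. Distinguishability of single copies

For a finite family of vectors, let $G$ denote its Gram matrix. The following condition on unit vectors $\{|\varphi_x\rangle\}_{x\in\mathcal X}$ has integer parameters $a$ and $J$. It is an averaged relative of the restricted isometry property [18].

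**Condition 1.** Every $\mathcal S\subset\mathcal X$ with $|\mathcal S|\le J$ satisfies $\det G(\{\varphi_x\}_{x\in\mathcal S})\ge e^{-|\mathcal S|/a^2}$.

**Lemma 3.** Let $|\psi_w\rangle$, $w\in\mathcal W$, be uniformly distributed unit vectors in $\mathbb C^d$, and let $V_1,\dots,V_k$ be Haar unitaries, all independent. Assume that $\log(k|\mathcal W|)\le d/(32a^2)$. Then the family $\{V_i|\psi_w\rangle\}_{i,w}$ satisfies Condition 1 with $J=\lfloor d/(32a^2)\rfloor$, except with probability at most $2/(e^{d/(16a^2)}-1)$.

Lemma 3 is proved in Appendix B. The next lemma is the key step. Under Condition 1, an input distribution can hide a label from Eve only when her average state has large entropy.

**Lemma 4.** Assume Condition 1 with $a\ge8$, $|\mathcal X|\ge J$, and $j_0:=\lfloor J/a^a\rfloor\ge2$. Let $X$ have any distribution $P$, let $E$ be in the state $\varphi_X$, and let $Y$ be a function of $X$ with at most $q$ values. Then $\sigma:=\sum_xP(x)\varphi_x$ satisfies

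$$
H(Y|E)\le h\Big(\frac4a\Big)+\Big(\frac3a+\frac{H(\sigma)}{\log j_0}\Big)\log q.\tag{6}
$$

*Proof.* Take distinct inputs $x_1,\dots,x_j$ with $j\le J$. Let $|e_1\rangle,\dots,|e_j\rangle$ be the Gram–Schmidt orthonormalization of their vectors, and put $t_i:=|\langle e_i|\varphi_{x_i}\rangle|^2$. The Gram determinant of the first $l$ vectors is $t_1\cdots t_l$. Hence

$$
\sum_{i\le l}(1-t_i)\le-\sum_{i\le l}\log t_i\le\frac l{a^2}\qquad(l\le j).\tag{7}
$$

Let $S_\sigma(j)$ be the sum of the $j$ largest eigenvalues of $\sigma$, and $S_P(j)$ the sum of the $j$ largest values of $P$. Among the $a$ integers $j=aj_0,a^2j_0,\dots,a^aj_0$, at least one satisfies

$$
S_\sigma(j)-S_\sigma(j/a)\le1/a,\tag{8}
$$

because these differences add up to at most one. We fix this $j$.

First, we compare the two partial sums. Let $\Pi$ project onto $j/a$ leading eigenvectors of $\sigma$, and put $u_x:=\langle\varphi_x|\Pi|\varphi_x\rangle$. Choose $x_1,\dots,x_j$ to be the inputs with the largest $u_x$. The trace distance formula for pure states gives $u_{x_i}\le\langle e_i|\Pi|e_i\rangle+\sqrt{1-t_i}$. By (7) and the Schwarz inequality,

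$$
\sum_{i\le j}u_{x_i}\le\frac ja+\frac ja.
$$

So every other input has $u_x\le2/a$, and

$$
S_\sigma(j/a)=\sum_xP(x)u_x\le S_P(j)+\frac2a.\tag{9}
$$

Next, we construct a measurement. This time, choose $x_1,\dots,x_j$ to be the $j$ most probable inputs, in decreasing order of probability. Measure $E$ with $\{e_1,\dots,e_j,\,I-\sum_ie_i\}$. The outcome $e_i$ is read as the guess $x_i$, and the last outcome as an erasure. Summation by parts and (7) give $\sum_iP(x_i)(1-t_i)\le1/a^2$. By (9), the probability $p_c$ of a correct guess satisfies

$$
p_c=\sum_{i\le j}P(x_i)t_i\ge S_P(j)-\frac1{a^2}\ge S_\sigma(j/a)-\frac3a.\tag{10}
$$

The probability of making any guess is $\operatorname{Tr}\sigma\sum_ie_i\le S_\sigma(j)$. By (8) and (10), a wrong guess therefore has probability at most $4/a\le1/2$.

Let $Z$ be the outcome and $T$ the indicator of a wrong guess. The pair $(Z,T)$ shows whether a correct guess was made, and in that case it determines $Y$. Hence

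$$
H(Y|E)\le H(Y|Z)\le H(T)+H(Y|ZT)\le h(4/a)+(1-p_c)\log q.
$$

The $i$th largest eigenvalue of $\sigma$ is at most $1/i$, so $H(\sigma)\ge(1-S_\sigma(j_0))\log j_0$. Since $j/a\ge j_0$, (10) gives $1-p_c\le3/a+H(\sigma)/\log j_0$. This proves (6). $\square$

## IV. Limited randomness in a general framework

### A. Multi-letter formula

Let $Q$ be a random distribution on $\mathcal X^l$ that takes finitely many values. We define

$$
C_l(r):=\frac1l\sup\{\mathrm E\,\Delta(Q):\mathrm E\,I_E(Q)\le lr\}.
$$

For $l=1$ and $Q=P_{X|U}$, this is (1).

We use the following coding theorem [1, Corollary 1 and Section IV-B]. Let $P$ be a distribution on $\mathcal X$, and assume that $r>I_E(P)$ and $0<R<I_B(P)-r$. Then there are codes of rate $R$, with a uniform auxiliary random number of rate $r$, whose error probability and leaked information tend to zero. The next proposition is a routine consequence.

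**Proposition 1.** For $r>0$, we have $C(r)=\sup_lC_l(r)$.

*Proof.* Each $C_l$ is concave, and $C_l\le C_s$ by Lemma 1. Product distributions give $C_{ll'}\ge C_l$. Hence $\sup_lC_l=\lim_lC_{l!}$ is concave, and so it is continuous for $r>0$.

For the direct part, take $r'<r$ and a $Q$ that is feasible for $C_l(r')$. Approximate its weights by rational numbers, and form the product of its values in these proportions. This gives one distribution on a longer block, with nearly the same values of $\Delta$ and $I_E$ per letter. Apply the coding theorem to this block, and let $r'\to r$.

For the converse, let $P$ be the input distribution of a code with error probability $\epsilon$. Fano's inequality gives $I(M;B^n)\ge(1-\epsilon)\log|\mathcal M|-\log2$. Moreover,

$$
\begin{aligned}
I(M;B^n)-I(M;E^n)&=\Delta(P)-\mathrm E\,\Delta(P_{X^n|M})\le\Delta(P),\\
I_E(P)&=I(M;E^n)+I(L;E^n|M)\le I(M;E^n)+H(L).
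\end{aligned}
$$

The claim follows by continuity. $\square$

In particular, $C_1(r)\le C(r)\le C_s$ and $r^*\le r_1^*$.

**Lemma 5.** Let $d\ge2$ be the dimension of Eve's system. Then

$$
C_1(r)\ge C_s\min\Big\{1,\frac r{\log d}\Big\},\qquad C_l(r)\le C_1(lr).\tag{11}
$$

*Proof.* For the first inequality, time-share between a maximizer of $\Delta$, for which $I_E\le\log d$, and a point mass.

For the second, let $Q$ be feasible for $C_l(r)$, and let $Q_i$ be its marginals. Lemma 1 gives $\Delta(Q)\le\sum_i\Delta(Q_i)$, and data processing gives $I_E(Q_i)\le I_E(Q)$. So $Q_i$ with a uniformly random $i$ is feasible for $C_1(lr)$, with value at least $\mathrm E\,\Delta(Q)/l$. $\square$

### B. Single-letter bounds

For random distributions $Q$ on $\mathcal X$, we define

$$
C_{\rm acc}(r):=\sup\{\mathrm E\,\Delta(Q):\mathrm E\,I_{\rm acc}(Q)\le r\}.
$$

**Theorem 1.** Every degraded channel satisfies $C_1(r)\le C(r)\le C_{\rm acc}(r)$ for $r>0$. If the degrading map can be chosen to be entanglement breaking, then $C(r)=C_1(r)$. This is the case when the states $W_{B|x}$ commute, and also when the states $W_{E|x}$ commute.

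*Proof.* Let $P$ be a distribution on $\mathcal X^l$. Measure $E_1,E_2,\dots$ in turn, with outcomes $Z_1,Z_2,\dots$, and put $U_i:=Z^{i-1}$. Given $U_i$, use a measurement on $E_i$ that attains $I_{\rm acc}(P_{X_i|U_i})$. Then

$$
I_E(P)\ge I(X^l;Z^l)\ge\sum_iI(X_i;Z_i|U_i)=\sum_i\mathrm E\,I_{\rm acc}(P_{X_i|U_i}).
$$

Combine this with (3), choose $i$ uniformly, and average over the values $P$ of a feasible $Q$. We obtain $C_l(r)\le C_{\rm acc}(r)$, and Proposition 1 gives the upper bound.

Now assume that $\Lambda$ is a measurement followed by a state preparation. Let $U_i$ be the outcomes of this measurement on $B_1,\dots,B_{i-1}$. Data processing gives

$$
H(B_i|B^{i-1})\le H(B_i|U_i),\qquad H(E_i|E^{i-1})\ge H(E_i|U_i).
$$

Hence $I_B(P)\le\sum_i\mathrm E\,I_B(P_{X_i|U_i})$ and $I_E(P)\ge\sum_i\mathrm E\,I_E(P_{X_i|U_i})$. The same averaging gives $C_l(r)\le C_1(r)$.

In the two commuting cases, we can insert a measurement in a common eigenbasis before or after $\Lambda$. $\square$

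At full capacity, a different condition is sufficient.

**Theorem 2.** If $\Delta$ has a unique maximizer $P^*$ among the distributions on $\mathcal X$, then $r^*=r_1^*=I_E(P^*)$.

*Proof.* Let $P$ be a distribution on $\mathcal X^l$. Let $\tau_i$ be the state of $E^{i-1}$, and $\tau_{i,x}$ its state given $X_i=x$. Put

$$
A_{i,x}:=P_{X_i}(x)\tau_{i,x}-P^*(x)\tau_i,\qquad\eta_i:=\sum_x\|A_{i,x}\|_1.
$$

Then $\|P_{X_i}-P^*\|_1\le\eta_i$. The state of $E_iE^{i-1}$ is within $\eta_i$ of $(W_E\circ P^*)\otimes\tau_i$ in trace norm.

The conditional entropy is uniformly continuous in trace norm, with a modulus independent of the dimension of the conditioning system [19]. Hence, for $\varepsilon>0$, there is $c_1>0$, depending only on $\varepsilon$ and the channel, such that

$$
H(E_i|E^{i-1})-H(E_i|X_i)\ge I_E(P^*)-\varepsilon-c_1\eta_i.\tag{12}
$$

By compactness and uniqueness, there is also $c_2$ such that every $x$ and every distribution $P'$ on $\mathcal X$ satisfy

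$$
|P'(x)-P^*(x)|\le\frac{\varepsilon}{c_1|\mathcal X|}+c_2\big(C_s-\Delta(P')\big).
$$

Fix $x$, and let $U_i$ be the outcome of measuring $E^{i-1}$ in an eigenbasis of $A_{i,x}$. Then $\|A_{i,x}\|_1=\mathrm E\,|P_{X_i|U_i}(x)-P^*(x)|$. So Lemma 1 gives

$$
\sum_i\|A_{i,x}\|_1\le\frac{l\varepsilon}{c_1|\mathcal X|}+c_2\big(lC_s-\Delta(P)\big).
$$

The left sides of (12) add up to $I_E(P)$. With $c:=c_1c_2|\mathcal X|$, we obtain

$$
I_E(P)\ge l\big(I_E(P^*)-2\varepsilon\big)-c\big(lC_s-\Delta(P)\big).
$$

Averaging over a feasible $Q$ and using Proposition 1, we find

$$
r\ge I_E(P^*)-2\varepsilon-c\big(C_s-C(r)\big).
$$

Since $\varepsilon$ is arbitrary, $C(r)=C_s$ implies $r\ge I_E(P^*)$. $\square$

## V. Failure of the single-letter formula

### A. Main result

**Theorem 3.** Fix an integer $q\ge2$ and $\delta\in(0,1)$, and put

$$
a:=\Big\lceil\max\Big\{\frac{256}{\delta^2},\frac{12\log q}{\delta}\Big\}\Big\rceil,\qquad r_0:=5\log a.
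$$

For every sufficiently large $d$, there is a degraded wiretap channel with pure output states, a $d$-dimensional system $E$, and $C_s=\log q$, which has the following properties.

1. $C(r_0)=C_s$.
2. There is a code of length $k=\lceil d/a^4\rceil$ with $q^k$ messages, zero error, and perfect secrecy, whose auxiliary random number takes at most $(qe^{2r_0})^k$ values.
3. For every $r>0$,
$$
C_1(r)\le\frac r{\log d}\,C_s+\delta.\tag{13}
$$

In particular, $r^*\le r_0$, which does not depend on $d$, while $r_1^*\ge(1-\delta/\log q)\log d$.

By (11), no degraded channel with the same $d$ and $C_s$ can go below the right side of (13) by more than $\delta$ when $r\le\log d$. Likewise, $r_1^*$ never exceeds $\log d$.

*Proof.* **Choice of the vectors.** Let $\mathcal Y:=\{1,\dots,q\}$. By (5) and $a\ge256$,

$$
D\le\big(e(1+a^4)\big)^k\le e^{kr_0}.\tag{14}
$$

Put

$$
N:=32q^kD^4,\qquad\mathcal W:=\mathcal Y^k\times\{1,\dots,N\},\qquad\mathcal X:=\{1,\dots,k\}\times\mathcal W.
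$$

We have $2\log q\le a/6$ and $4r_0=20\log a\le a/2$. Hence, for large $d$,

$$
\log|\mathcal X|\le\log(32k)+k(2\log q+4r_0)\le\log(32k)+\tfrac23ak\le\frac d{a^3}\le\frac d{32a^2}.
$$

Choose vectors $|\psi_{\mathbf y,j}\rangle$ for $(\mathbf y,j)\in\mathcal W$ and unitaries $V_1,\dots,V_k$ as in Lemma 3. Apply Lemma 2 to the $N$ vectors belonging to each $\mathbf y$. The probability that it fails for some $\mathbf y$ is at most $q^k\cdot8D^4/N=1/4$. The failure probability in Lemma 3 tends to zero. For large $d$, we can therefore fix a choice with two properties:

- The family $\{V_i|\psi_{\mathbf y,j}\rangle\}$ satisfies Condition 1 with $J=\lfloor d/(32a^2)\rfloor$.
- Each $\mathbf y\in\mathcal Y^k$ has a distribution $\Gamma_{\mathbf y}$, supported on at most $D^2$ points, such that
$$
\sum_j\Gamma_{\mathbf y}(j)\,\psi_{\mathbf y,j}^{\otimes k}=\Pi_{\rm sym}/D.\tag{15}
$$

**The channel.** For an input $x=(i,\mathbf y,j)$, put $|\varphi_x\rangle:=V_i|\psi_{\mathbf y,j}\rangle$ and

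$$
W_{E|x}:=\varphi_x,\qquad W_{B|x}:=|y_i\rangle\langle y_i|\otimes\varphi_x.
$$

Thus Bob receives the label $Y=y_i$ and a copy of Eve's state. Discarding the label is a degrading map. All output states are pure, so every distribution $P$ on $\mathcal X^n$ satisfies

$$
I_E(P)=H(E^n),\qquad\Delta(P)=H(Y^n|E^n).\tag{16}
$$

In particular, $C_s\le\log q$.

**The code.** To send $\mathbf y\in\mathcal Y^k$, Alice draws $j$ according to $\Gamma_{\mathbf y}$ and inputs $(i,\mathbf y,j)$ at the $i$th use, for $i=1,\dots,k$. Bob reads $\mathbf y$ from the labels without error. By (15), Eve's state is

$$
(V_1\otimes\cdots\otimes V_k)\,\frac{\Pi_{\rm sym}}D\,(V_1\otimes\cdots\otimes V_k)^\dagger
$$

for every message. So the secrecy is perfect.

One auxiliary random number serves all messages. For each $\mathbf y$, cut $[0,1)$ into at most $D^2$ intervals of lengths $\Gamma_{\mathbf y}(j)$. The common refinement of these $q^k$ partitions has at most $q^kD^2$ intervals. Let $L$ select an interval of the refinement with probability equal to its length. Then $j$ is a function of $(\mathbf y,L)$, and (14) gives Property 2.

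Let $P$ be the input distribution of this code for a uniform message. By (16), $\Delta(P)=k\log q$ and $I_E(P)=\log D\le kr_0$. Proposition 1 gives $C(r_0)\ge\log q$. Hence $C_s=\log q$, and Property 1 holds.

**The single-letter bound.** We have $|\mathcal X|\ge D\ge d\ge J$, and $\log j_0=\log d-O(1)$ as $d\to\infty$. So Lemma 4 applies for large $d$. By (2) and the choice of $a$, both $h(4/a)$ and $(3/a)\log q$ are at most $\delta/4$. Hence (6) and (16) give, for every distribution $P$ on $\mathcal X$,

$$
\Delta(P)\le\frac\delta2+\frac{I_E(P)}{\log j_0}\log q
\le\frac\delta2+\frac{I_E(P)}{\log d}\log q+\Big(\frac{\log d}{\log j_0}-1\Big)\log q.
$$

The second step uses $I_E(P)\le\log d$. The last term is at most $\delta/2$ for large $d$. Averaging over $Q$ gives (13), and taking $P$ to be a maximizer of $\Delta$ gives the bound on $r_1^*$. $\square$

### B. Comparison with formulas of fixed block length

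Adding erasures makes the required randomness arbitrarily small while the capacity remains arbitrarily large.

**Corollary 1.** For every $\gamma>0$ and every integer $l\ge1$, there is a degraded channel such that

$$
C(\gamma)=C_s\ge1/\gamma,\qquad C_{l'}(1/\gamma)\le\gamma\quad\text{for all }l'\le l.
$$

*Proof.* Take the channel of Theorem 3 with $\delta=1/2$ and $q\ge3$, and put $\varepsilon:=(\log q)^{-1/2}$. With probability $1-\varepsilon$, replace each receiver's output by an orthogonal erasure symbol. The new channel is degraded. Its single-letter functions $\Delta$ and $I_E$ are $\varepsilon$ times the old ones. So $C_s=\sqrt{\log q}$, and (11) and (13) give

$$
C_{l'}(r)\le C_1(lr)\le\frac{lr\log q}{\log d}+\frac\varepsilon2.\tag{17}
$$

Use the same distribution $P$ on $\mathcal X^k$ as before. Each Holevo information is now an average over the set $\mathcal T$ of unerased positions. The labels $Y_{\mathcal T}$ are uniform and independent of $E_{\mathcal T}$. Hence $\Delta(P)=\varepsilon k\log q=kC_s$.

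The state of $E_{\mathcal T}$ is supported on a rotated symmetric subspace of $|\mathcal T|$ copies. By (5) and the concavity of $t\mapsto t\log(e(1+d/t))$,

$$
\frac1kI_E(P)\le\varepsilon\log\big(e(1+a^4/\varepsilon)\big)\le\varepsilon\big(r_0+\log(1/\varepsilon)\big).\tag{18}
$$

Since $r_0=O(\log\log q)$, the right side of (18) tends to zero as $q\to\infty$. Choose $q$ so that it is at most $\gamma$ and $\varepsilon\le\gamma$. Then $C(\gamma)=C_s=1/\varepsilon\ge1/\gamma$. Finally, choose $d$ so that the right side of (17) is at most $\gamma$ at $r=1/\gamma$. $\square$

## VI. Application to Pauli channel

Below capacity, (1) already fails in small dimensions. For $0<p<1/2$ and $x\in\{0,1\}$, let

$$
|\varphi_x\rangle:=\sqrt{1-p}\,|0\rangle+(-1)^x\sqrt p\,|1\rangle.
$$

This is the state of the environment of a qubit Pauli channel with phase error probability $p$, as in [1, Section VII]. Eve receives $\varphi_x$. Bob receives $x$ itself with probability $p$, and receives $\varphi_x$ otherwise:

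$$
W_{E|x}:=\varphi_x,\qquad W_{B|x}:=p\,|x\rangle\langle x|\ \oplus\ (1-p)\,\varphi_x.\tag{19}
$$

This channel is degraded, and Bob's system has dimension four. For $\theta\in(0,1)$, let $r(\theta)$ be the infimum of the rates $r$ with $C(r)\ge\theta C_s$. Define $r_1(\theta)$ in the same way from $C_1$.

**Theorem 4.** The channel (19) has $C_s=p(\log2-h(p))$ and $r^*=r_1^*=h(p)$. For each fixed $\theta\in(0,1)$, there is a constant $c_\theta$ such that, as $p\to0$,

$$
(2\theta^2-o(1))\,p\le r(\theta)\le c_\theta\,p,\qquad r_1(\theta)\ge(\theta^2-o(1))\,p\log\frac1p.
$$

*Proof.* For $P=(1-\pi,\pi)$, we have $\Delta(P)=p\,(h(\pi)-I_E(P))$. This function of $\pi$ is concave, symmetric about $1/2$, real analytic on $(0,1)$, and not constant. So $\pi=1/2$ is its unique maximizer, and Theorem 2 gives the first claim.

Put $v:=4\pi(1-\pi)$. By (2), $\Delta(P)\le p(\log2)\sqrt v$. The state $W_E\circ P$ has determinant $vp(1-p)$ and a diagonal entry $p$. Its smaller eigenvalue therefore lies between $vp(1-p)$ and $p$, so

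$$
I_E(P)\ge v\,p(1-p)\log(1/p).
$$

A measurement in the basis $(|0\rangle\pm|1\rangle)/\sqrt2$ gives a binary symmetric channel with error probability $\frac12-\sqrt{p(1-p)}$. Pinsker's inequality then gives $I_{\rm acc}(P)\ge2vp(1-p)$. By Jensen's inequality and Theorem 1,

$$
C_1(r)\le p\log2\,\sqrt{\frac r{p(1-p)\log(1/p)}},\qquad C(r)\le p\log2\,\sqrt{\frac r{2p(1-p)}}.\tag{20}
$$

These inequalities give the two lower bounds.

For the upper bound, let $P$ be uniform on $\{0^k,1^k\}$. Since $\langle\varphi_0|\varphi_1\rangle=1-2p$,

$$
I_E(P)=h\Big(\frac{1-(1-2p)^k}2\Big),\qquad\Delta(P)=\big(1-(1-p)^k\big)\big(\log2-I_E(P)\big).\tag{21}
$$

Take $k=\lceil\lambda/p\rceil$ with $\lambda>0$ fixed. As $p\to0$,

$$
\frac{\Delta(P)}{kC_s}\to\frac{1-e^{-\lambda}}\lambda\left(1-\frac{h\big((1-e^{-2\lambda})/2\big)}{\log2}\right).
$$

This limit tends to one as $\lambda\to0$, so we can fix $\lambda$ such that it exceeds $\theta$. Since $I_E(P)/k\le p(\log2)/\lambda$, Proposition 1 gives the claim with $c_\theta=(\log2)/\lambda$. $\square$

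For this family, the accessible-information bound has the correct order at every fixed fraction $\theta<1$ of the capacity. Formula (1) overestimates the randomness by a factor of order at least $\log(1/p)$.

As a numerical instance, take $p=10^{-6}$, $k=10^5$, and $r=3.05\times10^{-6}$. Then (21) gives $C(r)>3.7\times10^{-7}$, whereas (20) gives $C_1(r)<3.3\times10^{-7}$.

## VII. Conclusion

We have shown that the classical single-letter formula for limited auxiliary randomness does not extend to degraded quantum wiretap channels. Eve's Holevo information can be nearly $\log d$ for every optimal input distribution, while a bounded rate of randomness gives perfect secrecy at the full capacity. Table I summarizes the results.

**Table I. Summary of obtained results for degraded channels**

| Channel | Result | Statement |
|---|---|---|
| General | $C_1(r)\le C(r)\le C_{\rm acc}(r)$ | Theorem 1 |
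| Entanglement-breaking degrading map | $C(r)=C_1(r)$ | Theorem 1 |
| Unique optimal input distribution | $r^*=r_1^*$ | Theorem 2 |
| Random construction, large $d$ | $r^*\le r_0$ and $r_1^*\ge(1-\delta/\log q)\log d$ | Theorem 3 |
| Channel (19), fixed $\theta\in(0,1)$ | $r_1(\theta)/r(\theta)\to\infty$ as $p\to0$ | Theorem 4 |

Two questions remain open. The channel in Corollary 1 depends on the block length $l$, and we do not know whether one fixed degraded channel has $C_l(r)<C(r)$ for every $l$. We also have no explicit family of vectors that satisfies both (15) and Condition 1 with the parameters of Theorem 3.

## Appendix A. Proof of Lemma 2

Consider the real vector space of functions $\psi\mapsto\operatorname{Tr}A\psi^{\otimes k}$, where $A$ is a traceless Hermitian operator on the symmetric subspace. These functions have mean zero, and the space has dimension $m$ with $1\le m\le D^2-1$.

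Collect an orthonormal basis, with respect to the uniform measure, into a vector $f(\psi)\in\mathbb R^m$. The space is invariant under unitaries, so $|f(\psi)|^2$ does not depend on $\psi$. Its mean is $m$, and hence $|f(\psi)|^2=m$ for every $\psi$.

Put $f_j:=f(\psi_j)$, $\bar f:=\frac1N\sum_jf_j$, and $\Sigma:=\frac1N\sum_jf_jf_j^T$. Independence gives

$$
\mathrm E\,|\bar f|^2=\frac mN,\qquad\mathrm E\,\|\Sigma-I\|_2^2\le\frac{m^2}N,
$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. By Markov's inequality, the two bounds

$$
|\bar f|<\frac1{2\sqrt m},\qquad\|\Sigma-I\|_2<\frac12
$$

hold together with probability at least $1-8m^2/N\ge1-8D^4/N$.

On this event, $b:=\Sigma^{-1}\bar f$ satisfies $|b|<1/\sqrt m$. So the weights $1-b^Tf_j$ are positive, and

$$
\sum_j(1-b^Tf_j)f_j=N(\bar f-\Sigma b)=0.
$$

After normalization, these weights give a mixture of the states $\psi_j^{\otimes k}$ that is orthogonal to every traceless $A$. This mixture is therefore $\Pi_{\rm sym}/D$. The states lie in an affine space of dimension $D^2-1$, so Carathéodory's theorem reduces the support to at most $D^2$ points. $\square$

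## Appendix B. Proof of Lemma 3

Let $\xi$ be a uniformly distributed unit vector in a complex space of dimension $u+v$. Let $\beta$ be its squared distance from a fixed subspace of dimension $v$. Then $\beta$ has the Beta distribution with parameters $(u,v)$, and $\beta=1$ when $v=0$. For $u\ge d/2$ and $v\le J$, we obtain

$$
\mathrm E\,\beta^{-d/4}=\prod_{t=0}^{v-1}\frac{u+t}{u+t-d/4}\le2^J.\tag{22}
$$

Suppose that $\beta_1,\dots,\beta_j$ each satisfy (22) conditionally on the past. Markov's inequality gives

$$
\Pr\big\{\beta_1\cdots\beta_j<e^{-j/(2a^2)}\big\}\le\big(2^Je^{-d/(8a^2)}\big)^j.\tag{23}
$$

We apply (23) twice, each time to at most $(k|\mathcal W|)^j$ sets of each size $j\le J$. Since $k|\mathcal W|\,2^Je^{-d/(8a^2)}\le e^{-d/(16a^2)}$, each union bound is at most

$$
\sum_{j\ge1}e^{-jd/(16a^2)}=\frac1{e^{d/(16a^2)}-1}.\tag{24}
$$

First, let $\mathcal T\subset\mathcal W$ with $|\mathcal T|\le J$. The Gram determinant of $\{\psi_w\}_{w\in\mathcal T}$ is the product of the squared distances of each vector from the span of the preceding ones. These spans have codimension at least $d-J\ge d/2$. So, outside an event of probability at most (24),

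$$
\det G(\{\psi_w\}_{w\in\mathcal T})\ge e^{-|\mathcal T|/(2a^2)}\quad\text{whenever }|\mathcal T|\le J.\tag{25}
$$

Second, fix vectors that satisfy (25). Let $\mathcal S$ be a set of at most $J$ pairs $(i,w)$, and put $\mathcal S_i:=\{w:(i,w)\in\mathcal S\}$. Choose an orthonormal basis $\{g_{i,t}\}_t$ of the span of $\{\psi_w\}_{w\in\mathcal S_i}$. A change of basis within each block gives

$$
\det G(\{V_i\psi_w\}_{(i,w)\in\mathcal S})=\det G(\{V_ig_{i,t}\}_{i,t})\prod_i\det G(\{\psi_w\}_{w\in\mathcal S_i}).\tag{26}
$$

Reveal the vectors $V_ig_{i,t}$ in lexicographic order. Given the past, $V_ig_{i,t}$ is uniform on the unit sphere of the orthogonal complement of $V_ig_{i,1},\dots,V_ig_{i,t-1}$. The span of all preceding vectors contains these $t-1$ vectors. Its intersection with their orthogonal complement has dimension at most $J$, and codimension at least $d-J$ within that complement. Thus (22) holds at every step.

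Outside a second event of probability at most (24), the first factor on the right side of (26) is therefore at least $e^{-|\mathcal S|/(2a^2)}$ for every such $\mathcal S$. By (25), the product of the other factors has the same lower bound. This is Condition 1. $\square$
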